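# GENERALIZED JACOBIANS OF THE EIGENVALUE MAP

Claude

*Autonomous unpublished manuscript*

The Clarke generalized gradient of any one eigenvalue of a Hermitian matrix is described by a linear matrix inequality. We ask what happens for several eigenvalues taken together. We prove that the generalized Jacobian of the full eigenvalue map at $X$ has a semidefinite representation if and only if no eigenvalue of $X$ has multiplicity greater than three. We also decide the question for sums of eigenvalues over disjoint index sets, except for two multiplicity patterns, which we leave open. For example, the generalized Jacobian of the pair $(\lambda_1,\lambda_n)$ at the origin has no semidefinite representation when $n\ge 6$. Neither does the convex hull of the projective measurements with at least four outcomes in dimension at least four, which disproves a conjecture of Brinster et al. in those dimensions. The theorems also hold for real symmetric matrices.

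## 1. Introduction and notation.

Matrix optimization problems often constrain several eigenvalues at once. The natural derivative for such a system is the generalized Jacobian of Clarke (1983), which appears in nonsmooth inverse function theorems and Newton methods. Our aim is to decide when semidefinite programming can describe it.

Let $\mathscr H_n$ be the space of $n\times n$ Hermitian matrices with the trace inner product, and let $\lambda(X)\in\mathbb R^n$ list the eigenvalues of $X$ in nonincreasing order. For a locally Lipschitz map $G$, let $\partial_BG(x)$ be the set of limits of derivatives $G'(x_r)$ with $x_r\to x$. The *generalized Jacobian* $\partial G(x)$ is its convex hull. We identify linear maps $\mathscr H_n\to\mathbb R^p$ with $p$-tuples of Hermitian matrices.

The case $p=1$ is well understood. Lewis (1996) computed $\partial(f\circ\lambda)(X)$ for symmetric $f$ by conjugating the elements of $\partial f(\lambda(X))$ with the unitary matrices that diagonalize $X$. His Theorem 3.12 shows that the resulting set is already convex, and he stresses the computational value of this fact. See Hiriart-Urruty and Lewis (1999) for individual eigenvalues, and Bùi, Bùi and Clason (2025) for a recent general framework. Ding, Sun, Sun and Toh (2020) study generalized Jacobians for the different class of matrix-valued spectral operators.

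For $p>1$ the analogous formula holds, but the convex hull is needed, and we ask how complicated it is. A *spectrahedron* is the solution set of a linear matrix inequality. A *spectrahedral shadow*, or set with a semidefinite representation, is an affine image of a spectrahedron. Our main result is the following.

**THEOREM 1.1.** *The set $\partial\lambda(X)$ is a spectrahedral shadow if and only if every eigenvalue of $X$ has multiplicity at most three. In that case it is the spectrahedron*

$$\Big\{(P_1,\dots,P_n)\ \Big|\ P_i\succeq0,\ \operatorname{tr}P_i=1,\ XP_i=\lambda_i(X)P_i,\ \sum_iP_i=I\Big\}.\tag{1.2}$$

Two functions can already be too many. Fix disjoint subsets $J_1,\dots,J_p$ of $\{1,\dots,n\}$, let $J_0$ contain the remaining indices, and define

$$\Lambda(X)=\Big(\sum_{i\in J_1}\lambda_i(X),\dots,\sum_{i\in J_p}\lambda_i(X)\Big).$$

The *type* of an eigenvalue $\alpha$ of $X$ is the nonincreasing list of the nonzero numbers among $|\{i\in J_k\mid\lambda_i(X)=\alpha\}|$, for $k=0,\dots,p$. We call a type *tame* if it has at most two terms or equals $(1,1,1)$.

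**THEOREM 1.3.** *If every eigenvalue of $X$ has tame type, then $\partial\Lambda(X)$ is a spectrahedron. If some eigenvalue has a type that is not tame and is neither $(2,1,1)$ nor $(3,1,1)$, then $\partial\Lambda(X)$ is not a spectrahedral shadow.*

We do not settle the two excluded types. The theorem applies to $(\lambda_1,\lambda_n)$ at $X=0$ for $n\ge6$, where the type is $(n-2,1,1)$. It also applies to $(\lambda_1+\lambda_2,\lambda_3)$ at $X=0$ for $n\ge5$.

These sets have been studied under other names. A *resolution* is a tuple of orthogonal projections summing to $I$. Let $\mathscr P(r)$ be the convex hull of the resolutions with ranks $r=(r_1,\dots,r_k)$, and let $\mathscr M_{n,k}$ be the convex hull of all resolutions in $\mathscr H_n^k$. In quantum theory, $\mathscr M_{n,k}$ is the set of *projectively simulable* measurements. Oszmaniec, Guerini, Wittek and Acín (2017) found semidefinite representations for $n\le3$, and the positive halves of our theorems rest on their argument.

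In higher dimensions, Gilman, Burer and Balzano (2022) showed that the natural relaxation can be inexact even for two orthonormal vectors. Cobucci et al. (2025) give an outer approximation of $\mathscr M_{n,k}$. Convergent hierarchies appear in Brinster et al. (2025) and, for rank-one resolutions, in Li et al. (2026). Brinster et al. conjecture that their hierarchy is exact at level $n$. The next result excludes every finite semidefinite description in the stated range.

**THEOREM 1.4.** *The set $\mathscr M_{n,k}$ is a spectrahedral shadow if $n\le3$ or $k\le2$. It is not one if $n\ge4$, $k\ge3$ and $(n,k)\ne(4,3)$.*

We use the sum-of-squares obstruction of Scheiderer (2018), following the analytic treatment of Fawzi (2021). The new work lies in finding inequalities, valid for all resolutions of the relevant kind, whose rescaled limits are not sums of squares. All the proofs apply to real symmetric matrices, with the orthogonal group in place of the unitary group.

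## 2. The tame case.

We start from Theorem 1.1 and Corollary 2.5 of Lewis (1996). They state that, for symmetric $f:\mathbb R^n\to\mathbb R$ and unitary $U$, the function $f\circ\lambda$ is differentiable at $U(\operatorname{Diag}\mu)U^*$ exactly when $f$ is differentiable at $\mu$. The gradient is then $U(\operatorname{Diag}f'(\mu))U^*$.

**PROPOSITION 2.1.** *Let $g:\mathbb R^n\to\mathbb R^p$ be locally Lipschitz, with symmetric components. Then $\partial_B(g\circ\lambda)(X)$ consists of the tuples*

$$\big(U(\operatorname{Diag}\gamma^1)U^*,\dots,U(\operatorname{Diag}\gamma^p)U^*\big),$$

*where $\gamma^1,\dots,\gamma^p$ are the rows of an element of $\partial_Bg(\lambda(X))$, and $U$ is unitary with $X=U(\operatorname{Diag}\lambda(X))U^*$.*

PROOF. Suppose that the derivatives converge along $X_r=U_r(\operatorname{Diag}\lambda(X_r))U_r^*\to X$. Along a subsequence both $U_r$ and $g'(\lambda(X_r))$ converge, so the limit has the stated form. Conversely, if $\mu^r\to\lambda(X)$ and $g'(\mu^r)$ converges, take $X_r=U(\operatorname{Diag}\mu^r)U^*$. □

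**COROLLARY 2.2.** *The set $\partial\Lambda(X)$ is affinely isomorphic to a product of sets $\mathscr P(r)$, with one factor for each distinct eigenvalue of $X$, where $r$ is the type of that eigenvalue.*

PROOF. Let the rows of $L$ be the indicator vectors of $J_1,\dots,J_p$. Then $\Lambda=g\circ\lambda$, where $g$ sorts its argument and applies $L$. For each permutation matrix $\Pi$, the map $g$ equals $L\Pi$ on the closed, full-dimensional convex cone of vectors sorted by $\Pi$. Hence

$$\partial_Bg(\lambda(X))=\{L\Pi\mid\Pi\lambda(X)=\lambda(X)\}.$$

Absorbing $\Pi$ into $U$ in Proposition 2.1, we see that $\partial_B\Lambda(X)$ consists of the tuples $(\sum_{i\in J_k}u_iu_i^*)_{k=1}^p$, where $(u_i)$ is an orthonormal basis with $Xu_i=\lambda_i(X)u_i$. The corresponding sum over $J_0$ is an affine function of this tuple. The bases are chosen independently in the different eigenspaces, and convex hulls commute with products. □

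The next lemma is known. For two terms see Overton and Womersley (1993), and for $(1,1,1)$ see Oszmaniec et al. (2017).

**LEMMA 2.3.** *If $r$ is tame, then $\mathscr P(r)=\{(P_i)\mid P_i\succeq0,\ \operatorname{tr}P_i=r_i,\ \sum_iP_i=I\}$.*

PROOF. One term is trivial. For two terms, diagonalize $P_1$. Its eigenvalues lie in $[0,1]$ and have integer sum $r_1$, so they form a convex combination of zero-one vectors with that sum.

For $r=(1,1,1)$, take an extreme point of the right-hand side. Suppose that each $P_i$ has rank at least two. The triples $(\Delta_i)$ of traceless Hermitian matrices, with $\Delta_i$ supported on the range of $P_i$, then form a space of dimension at least $9$. Their sums lie in a space of dimension $8$. (In the real case the numbers are $6$ and $5$.) Some nonzero triple therefore has sum zero, contradicting extremality.

Hence some $P_i$ equals $uu^*$ for a unit vector $u$. The other two annihilate $u$, and the case of two terms applies on $u^\perp$. □

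Affine sections and images of spectrahedral shadows are spectrahedral shadows. The following observation therefore reduces our negative results to a few small cases.

**LEMMA 2.4.** *If $0\le r_i'\le r_i$ for all $i$, then $\mathscr P(r')$ is affinely isomorphic to an affine section of $\mathscr P(r)$. The same holds for $\mathscr M_{n',k'}$ and $\mathscr M_{n,k}$ when $n'\le n$ and $k'\le k$.*

PROOF. If a convex combination of resolutions has $(P_i)_{nn}=1$, then so does each resolution used. In each of them the last basis vector is fixed by $P_i$ and annihilated by the other projections. Deleting it lowers $n$ and $r_i$ by one. Similarly, the equation $P_k=0$ lowers $k$ by one. □

## 3. An obstruction to semidefinite representation.

The unitary group acts on $\mathscr H_n^k$ by simultaneous similarity. Given positive integer *weights* $w_1,\dots,w_d$, write $x^\epsilon=(\epsilon^{w_1}x_1,\dots,\epsilon^{w_d}x_d)$.

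The next lemma adapts the arguments of Scheiderer (2018) and Fawzi (2021). Its first step is the factorization of Gouveia, Parrilo and Thomas (2013). For a related application to homogeneous spaces, see Bettiol, Kummer and Mendes (2021).

**LEMMA 3.1.** *Let $K\subset\mathscr H_n^k$ be an invariant spectrahedral shadow, and let $\phi:\mathbb R^d\to K$ be real analytic with image in one orbit. Suppose that affine functions $\ell_\epsilon$, defined for small $\epsilon>0$, are nonnegative on $K$, and that*

$$\lim_{\epsilon\downarrow0}\ell_\epsilon(\phi(x^\epsilon))=p(x)\in\mathbb R\quad\text{for every }x\in\mathbb R^d.$$

*Then $p$ is a sum of squares of polynomials.*

PROOF. Write $K=\{\pi(y)\mid L(y)\succeq0\}$, with $\pi$ and $L$ affine and $L(y)$ real symmetric. By restricting to the affine hull of the feasible set and removing the common kernel, we may assume that some $L(y)$ is positive definite. Semidefinite duality then gives, for each affine $\ell$ nonnegative on $K$, a matrix $B\succeq0$ and a number $c\ge0$ with

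$$\ell(\pi(y))=\operatorname{tr}BL(y)+c.$$

The orbit $\mathscr O$ containing the image of $\phi$ is a semialgebraic analytic submanifold. Choose semialgebraically a feasible $y(P)$ with $\pi(y(P))=P$ for each $P\in\mathscr O$, and put $R(P)=L(y(P))^{1/2}$. Then $\ell(P)=\|B^{1/2}R(P)\|^2+c$. Thus every such $\ell$ is, on $\mathscr O$, a sum of squares from the space $V$ spanned by $1$ and the entries of $R$.

A semialgebraic map on $\mathscr O$ is analytic on a dense open subset. (For this fact and for semialgebraic choice, see Bochnak, Coste and Roy 1998.) Since $K$ is invariant, every translate of $V$ by the group has the same sum-of-squares property. We may therefore assume that the functions in $V$ are analytic near $\phi(0)$.

Now $W=\{v\circ\phi\mid v\in V\}$ is a finite-dimensional space of analytic functions on a small ball about $0$. Filter $W$ by the lowest weighted degree in the Taylor series, and take a basis $v_1,\dots,v_N$ adapted to this filtration. The lowest weighted homogeneous parts $m_j$ of the $v_j$, of degrees $d_j$ say, are linearly independent polynomials. Moreover,

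$$v_j^\epsilon(x):=\epsilon^{-d_j}v_j(x^\epsilon)\to m_j(x).$$

There are matrices $G_\epsilon\succeq0$ such that, whenever $x^\epsilon$ lies in the ball,

$$\ell_\epsilon(\phi(x^\epsilon))=v^\epsilon(x)^TG_\epsilon v^\epsilon(x).$$

Choose $N$ points at which the vectors $m(x)$ are linearly independent, and let the columns of $T_\epsilon$ be the values of $v^\epsilon$ at those points. The matrix $T_\epsilon^TG_\epsilon T_\epsilon$ is positive semidefinite with convergent diagonal, and $T_\epsilon$ has an invertible limit. Hence $G_\epsilon$ is bounded as $\epsilon\downarrow0$. Any cluster point $G\succeq0$ gives $p=m^TGm$. □

Our first two applications lead to the same family of polynomials. Define

$$q(x)=\sum_{i=1}^4x_i^2+2(x_1x_2+x_2x_3+x_3x_4-x_1x_4),\qquad \psi_c(x)=x_1^2x_3^2+x_2^2x_4^2+q(x)+c.$$

The signs in $q$ are those of the familiar four-cycle with no positive semidefinite completion (see Grone, Johnson, Sá and Wolkowicz 1984).

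**LEMMA 3.2.** *There is no real $c$ for which $\psi_c$ is a sum of squares of polynomials.*

PROOF. Suppose that $\psi_c=\sum g_j^2$. The polynomial $\psi_c$ is constant on the lines spanned by

$$(1,-1,0,0),\quad(0,1,-1,0),\quad(0,0,1,-1),\quad(1,0,0,1).$$

Each $g_j$ is bounded, and hence constant, on these lines. The four vectors are independent, so $g_j'(0)=0$. On the first coordinate axis we have $\psi_c=x_1^2+c$. Each $g_j$ is therefore affine on that axis, and so constant on it, which is impossible. □

## 4. The case of four projections.

The key is an inequality for commuting matrices.

**LEMMA 4.1.** *If $A,B\in\mathscr H_4$ commute, $0\preceq A\preceq I$ and $0\preceq B\preceq I$, then*

$$|A_{34}-B_{34}|\le A_{33}+B_{33}+\eta,\qquad\text{where }\eta=|A_{34}+B_{34}|+\sqrt{A_{22}}+\sqrt{B_{11}}.$$

PROOF. Put $E=A+B$, $S=A-B$ and $\tau=E_{33}+E_{44}$. Positivity gives $2|S_{34}|\le\tau$ and $|S_{44}-S_{33}|\le\tau$, so we may assume $\tau>0$. The $(3,4)$ entry of the equation $SE=ES$ reads

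$$(E_{44}-E_{33})S_{34}=(S_{44}-S_{33})E_{34}-2\sum_{j=1}^2(A_{3j}B_{j4}-B_{3j}A_{j4}).$$

For $j=1,2$ we have

$$2|A_{3j}B_{j4}|+2|B_{3j}A_{j4}|\le2\sqrt{A_{jj}B_{jj}}\Big(\sqrt{A_{33}B_{44}}+\sqrt{B_{33}A_{44}}\Big)\le\tau\sqrt{A_{jj}B_{jj}}.$$

Since $A_{11}\le1$ and $B_{22}\le1$, it follows that $(E_{44}-E_{33})|S_{34}|\le\eta\tau$. Add the inequality $2E_{33}|S_{34}|\le E_{33}\tau$ and divide by $\tau$. □

**THEOREM 4.2.** *Neither $\mathscr P(1,1,1,1)$ nor $\mathscr M_{4,4}$ is a spectrahedral shadow.*

PROOF. For $(A,B,C,D)\in\mathscr H_4^4$, define $h=A_{22}+B_{11}+C_{44}+D_{33}$ and

$$\ell_\epsilon=\epsilon^{-4}h+\epsilon^{-2}\big(A_{33}+B_{33}+\operatorname{Re}(A_{34}-B_{34})\big)+1.$$

In any resolution $A$ and $B$ commute, and

$$|A_{34}+B_{34}|=|C_{34}+D_{34}|\le\sqrt{C_{44}}+\sqrt{D_{33}}.$$

Thus $\eta\le2\sqrt h$, and Lemma 4.1 gives $\ell_\epsilon\ge(\epsilon^{-2}\sqrt h-1)^2$. Hence $\ell_\epsilon$ is nonnegative on both sets.

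For a real matrix $Z=\begin{pmatrix}a&b\\c&d\end{pmatrix}$, let $\phi(Z)$ consist of the projections onto the four columns of

$$U(Z)=\exp\begin{pmatrix}0&-Z^T\\Z&0\end{pmatrix}.$$

Give every variable weight one. From the expansion

$$U(\epsilon Z)=\begin{pmatrix}I-\frac12\epsilon^2Z^TZ&-\epsilon Z^T\\ \epsilon Z&I-\frac12\epsilon^2ZZ^T\end{pmatrix}+O(\epsilon^3)$$

we obtain

$$\ell_\epsilon(\phi(\epsilon Z))\to\tfrac12(ab+cd)^2+\tfrac12(ac+bd)^2+a^2+b^2+ac-bd+1.$$

This limit equals $\frac14\psi_4(a+d,\,a-d,\,b+c,\,b-c)$. The change of variables is invertible, so the result follows from Lemmas 3.1 and 3.2. □

PROOF OF THEOREM 1.1. By Corollary 2.2, an eigenvalue of multiplicity $m$ contributes the factor $\mathscr P(1,\dots,1)$ with $m$ terms. If every $m\le3$, Lemma 2.3 applied in each eigenspace gives (1.2). If some $m\ge4$, that factor is not a spectrahedral shadow, by Lemma 2.4 and Theorem 4.2. Hence neither is the product. □

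## 5. The case of three projections.

For ranks $(2,2,1)$ we reach the polynomials $\psi_c$ by using two different scales.

**THEOREM 5.1.** *Neither $\mathscr P(2,2,1)$ nor $\mathscr M_{5,3}$ is a spectrahedral shadow.*

PROOF. Let $Q$ be the symmetric matrix of the form $q$, and let $w=(3,2,3,2)$. For $(A,B,C)\in\mathscr H_5^3$ and $0<\epsilon\le1$, define

$$f_\epsilon=\sum_{i,j=1}^4\epsilon^{-w_i-w_j}Q_{ij}C_{ij}+2\epsilon^{-12}(A_{33}+B_{11})+2\epsilon^{-8}(A_{44}+B_{22})+2.$$

Every resolution satisfies

$$|C_{ij}|^2=|A_{ij}+B_{ij}|^2\le2(A_{jj}+B_{ii})\qquad(i\ne j).\tag{5.2}$$

Suppose first that the ranks are $(2,2,1)$. Write $C=uu^*$ and $z_i=\epsilon^{-w_i}u_i$ for $i\le4$. The sum in $f_\epsilon$ is

$$z^*Qz\ge(|z_1|-|z_2|+|z_3|-|z_4|)^2-2|z_1z_3|-2|z_2z_4|.$$

By (5.2), therefore, $f_\epsilon\ge(|z_1z_3|-1)^2+(|z_2z_4|-1)^2\ge0$.

For arbitrary ranks, note that the two diagonal $2\times2$ blocks of $Q$ are positive semidefinite. Using (5.2) again,

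$$f_\epsilon\ge-2\epsilon^{-5}(|C_{14}|+|C_{23}|)+\epsilon^{-8}(|C_{14}|^2+|C_{23}|^2)\ge-2\epsilon^{-2}.$$

The function $h=5-A_{11}-A_{22}-B_{33}-B_{44}-C_{55}$ is nonnegative on resolutions. If the ranks are not $(2,2,1)$, one of them falls short, and so $h\ge1$. Thus $\ell_\epsilon=f_\epsilon+2\epsilon^{-2}h$ is nonnegative on $\mathscr M_{5,3}$.

For $x\in\mathbb R^4$, define a real skew-symmetric matrix $S$ by

$$S_{i5}=x_i\quad(i\le4),\qquad S_{14}=\tfrac12x_1x_4,\qquad S_{32}=\tfrac12x_2x_3,\qquad S_{12}=S_{13}=S_{24}=S_{34}=0.$$

Put $U=\exp S$. Let $\phi(x)$ consist of the projections onto the spans of the first two columns of $U$, the next two, and the last.

At the point $x^\epsilon$, row $i$ of $S$ is $O(\epsilon^{w_i})$ for $i\le4$, and $S=O(\epsilon^2)$. Hence, for distinct $i,j\le4$,

$$U_{i5}=\epsilon^{w_i}x_i+O(\epsilon^{w_i+2}),\qquad U_{ij}=S_{ij}-\tfrac12\epsilon^{w_i+w_j}x_ix_j+O(\epsilon^{w_i+4}).$$

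In particular $U_{14}$ and $U_{32}$ are $O(\epsilon^7)$, while $U_{41}$ and $U_{23}$ are $O(\epsilon^5)$. Consequently

$$\begin{aligned}A_{33}+B_{11}&=U_{31}^2+U_{32}^2+U_{13}^2+U_{14}^2=\tfrac12\epsilon^{12}x_1^2x_3^2+O(\epsilon^{13}),\\ A_{44}+B_{22}&=U_{41}^2+U_{42}^2+U_{23}^2+U_{24}^2=\tfrac12\epsilon^{8}x_2^2x_4^2+O(\epsilon^{10}).\end{aligned}$$

Finally, $h$ is a sum of squares of off-diagonal entries of $U$, so $h=O(\epsilon^4)$. Thus $\ell_\epsilon(\phi(x^\epsilon))\to\psi_2(x)$, and Lemmas 3.1 and 3.2 apply. □

A pair of individual eigenvalues requires a quartic of a different shape.

**LEMMA 5.3.** *There are polynomials $S$ and $T$ on $\mathbb R^4$, of degree at most two, and a constant $c>0$, such that $p=\|x\|^4-T^2+S$ satisfies $p\ge c(1+\|x\|^4)$ but is not a sum of squares.*

PROOF. Put $m=(y-1)(y+2)$ and

$$F(a,b,y)=a^2b^2+y^2(a^2+b^2)+2aby+m^2.$$

We have $y^2+|m|\ge|y|$: this is clear for $|y|\ge1$, and otherwise $y^2+|m|=2-y$. Hence $F\ge2|ab|(y^2+|m|-|y|)\ge0$.

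Since $F$ has no terms in $a^4$ or $b^4$, any representation as a sum of squares has the form

$$F=\sum_j(\alpha_jab+\beta_ja+\gamma_jb+\delta_j)^2,$$

where $\alpha_j,\beta_j,\gamma_j,\delta_j$ are polynomials in $y$ of degrees at most $0,1,1,2$. Comparing coefficients gives $\sum\beta_j^2=\sum\gamma_j^2=y^2$ and $\sum\delta_j^2=m^2$. So $\beta_j$ and $\gamma_j$ are scalar multiples of $y$, and $\delta_j$ is a scalar multiple of $m$. The coefficient of $ab$ now puts $y$ in the span of $y^2$ and $m$, which is false.

It follows that $F_0=F(w+t,w-t,y)+4(s-tw)^2$ is nonnegative. It is not a sum of squares, as we see by setting $s=tw$. Expanding,

$$F_0=(t^2+w^2+y^2+y)^2-4t(2ws+ty)+4(s^2-y^2-y+1).$$

In the variables $x=(t,w,y+\frac12,s)$ this reads $F_0=N^2-2x_1R+S_0$, where

$$N=x_1^2+x_2^2+x_3^2,\qquad R=4x_2x_4+2x_1x_3,\qquad\deg S_0\le2.$$

For $\kappa>0$, define

$$\begin{aligned}F_\kappa&=(N+\kappa\|x\|^2)^2-(\kappa^{-2}x_1+\kappa^2R)^2+\kappa^{-4}x_1^2+S_0+\kappa^2\\&=F_0+2\kappa N\|x\|^2+\kappa^2(1+\|x\|^4)-\kappa^4R^2.\end{aligned}$$

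Since $|R|\le2\|x\|^2$, we have $F_\kappa\ge\kappa^2(1-4\kappa^2)(1+\|x\|^4)$. The sums of squares of degree at most four form a closed cone, so $F_\kappa$ is not one for small $\kappa$. Fix such a $\kappa<\frac12$, and rescale the variables so that $N+\kappa\|x\|^2$ becomes $\|x\|^2$. □

The next lemma lets us check inequalities on real vectors alone.

**LEMMA 5.4.** *Let $B$ and $C$ be real symmetric matrices. If $u^*Bu+v^*Cv\ge0$ for all real orthonormal pairs $u,v$, then the same holds for all complex orthonormal pairs.*

PROOF. Suppose that a complex pair gives a negative value. Replacing $(B,C)$ by $(B+tI,C-tI)$ for suitable real $t$, we may assume that both terms are negative. Multiplying $v$ by a unit scalar, we may also assume that $\operatorname{Re}u^Tv=0$.

The real vectors $u_\theta=\operatorname{Re}(e^{i\theta}u)$ and $v_\theta=\operatorname{Re}(e^{-i\theta}v)$ are then orthogonal for every $\theta$. Moreover,

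$$2u_\theta^TBu_\theta=u^*Bu+\operatorname{Re}(e^{2i\theta}u^TBu)$$

is negative on more than half of the circle, and so is $v_\theta^TCv_\theta$. For some $\theta$ both are negative. Normalizing $u_\theta$ and $v_\theta$ gives a contradiction. □

**THEOREM 5.5.** *The set $\mathscr P(4,1,1)$ is not a spectrahedral shadow.*

PROOF. Take $p$, $S$ and $T$ from Lemma 5.3. Define quadratic forms $q_\pm$ on $\mathbb R^5$, depending on $\epsilon$, by

$$q_\pm(1,\epsilon x)=a_\pm:=1+\tfrac12\epsilon^2(\|x\|^2\pm T(x))+\tfrac18\epsilon^4S(x).$$

With $\rho=(1+\epsilon^2\|x\|^2)^{1/2}$, we have

$$a_+a_--\rho^2=\tfrac14\epsilon^4\big(p+\tfrac12\epsilon^2\|x\|^2S+\tfrac1{16}\epsilon^4S^2\big).\tag{5.6}$$

For small $\epsilon$, the lower bound on $p$ makes this nonnegative for all $x$. Then $a_+$ and $a_-$ never vanish, and they are positive at $x=0$. By homogeneity and continuity,

$$q_\pm(z)\ge0\quad\text{and}\quad q_+(z)q_-(z)\ge z_1^2\|z\|^2\qquad(z\in\mathbb R^5).\tag{5.7}$$

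Write vectors in $\mathbb R^6$ as $u=(u_0,u')$, with $u'=(u_1,\dots,u_5)$. For real orthonormal pairs $u,v$, define

$$f=q_+(u')+q_-(v')-2u_0u_1,\qquad h=1-u_0^2-v_0^2\ge0.$$

We have $h=0$ exactly when the span of $u$ and $v$ contains $(1,0,\dots,0)$, that is, when

$$u=(\cos\theta,\ z\sin\theta),\qquad v=(-\sin\theta,\ z\cos\theta)\tag{5.8}$$

for some angle $\theta$ and unit vector $z\in\mathbb R^5$. For such pairs, (5.7) gives

$$f=q_+(z)\sin^2\theta+q_-(z)\cos^2\theta-2z_1\sin\theta\cos\theta\ge0.$$

By compactness there is a constant $M_\epsilon$ for which $\ell_\epsilon=8\epsilon^{-4}f+\epsilon+M_\epsilon h$ is nonnegative on all real orthonormal pairs. Using $u^Tu=1$, write $\ell_\epsilon=u^TBu+v^TCv$ with $B$ and $C$ real symmetric. By Lemma 5.4, this defines a linear function of $(I-uu^*-vv^*,uu^*,vv^*)$ that is nonnegative on $\mathscr P(4,1,1)$.

Let $\phi(x,s)$ be the resolution given by (5.8) with $z=(1,x)/\|(1,x)\|$ and $\theta=\arctan(1+s)$. Give the components of $x$ weight one and $s$ weight two. At the rescaled point we have $h=0$ and, with $\tau=1+\epsilon^2s$,

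$$f=\frac{\tau^2a_+-2\tau\rho+a_-}{(1+\tau^2)\rho^2}=\frac{(\tau a_+-\rho)^2+a_+a_--\rho^2}{(1+\tau^2)\rho^2a_+}.$$

The last denominator tends to $2$, and $\tau a_+-\rho=\epsilon^2(s+\frac12T(x))+O(\epsilon^4)$. Together with (5.6), this gives

$$\ell_\epsilon(\phi(\epsilon x,\epsilon^2s))\to(2s+T(x))^2+p(x).$$

If this limit were a sum of squares, setting $s=-T(x)/2$ would make $p$ one. Lemma 3.1 completes the proof. □

PROOF OF THEOREM 1.3. The first statement follows from Corollary 2.2 and Lemma 2.3. A type that is neither tame nor excluded has at least four terms, or else dominates $(2,2,1)$ or $(4,1,1)$ componentwise. The second statement therefore follows from Corollary 2.2, Lemma 2.4, and Theorems 4.2, 5.1 and 5.5. □

PROOF OF THEOREM 1.4. If $n\le3$ or $k\le2$, then Lemma 2.3 shows that $\mathscr M_{n,k}$ is the convex hull of finitely many compact spectrahedra. Such a hull is a spectrahedral shadow (Helton and Nie 2009). The second statement follows from Lemma 2.4 and Theorems 4.2 and 5.1. □

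**EXAMPLE.** Brinster et al. (2025) study the *critical visibility* $t(M)\le1$ of a measurement $M$, which equals one exactly when $M\in\mathscr M_{n,k}$. Each level of their hierarchy bounds $t(M)$ above by maximizing a parameter $t$ under semidefinite constraints. At $t=1$ these constraints are linear matrix inequalities in $M$ and auxiliary variables jointly, and they are feasible for every $M\in\mathscr M_{n,k}$.

If one level computed $t(M)$ for all $M$, its constraints at $t=1$ would therefore represent $\mathscr M_{n,k}$. By Theorem 1.4, no level does so when $n\ge4$ and $k\ge4$. In particular their Conjecture 4, that level $n$ is always exact, fails in every dimension $n\ge4$.
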